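# Influence function of projection-pursuit functional principal components for eigenvalues of any multiplicity

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62G35, 62H25

**Keywords:** Bahadur representation; Eigenprojection; Elliptical distribution; Influence function; Multiple eigenvalue; Projection-pursuit

## Abstract

Bali and Boente (2015) computed the influence function of projection-pursuit principal components at an elliptical law on a Hilbert space, for simple eigenvalues and under second-order differentiability assumptions. We obtain the first-order effect of a point contamination for positive eigenvalues of any multiplicity, assuming only a continuity condition and a first-order condition on the univariate scale. If the influence function of the scale also increases strictly on $[0,\infty)$, the principal values and eigenprojections have explicit influence functions. For monotone scales with a differentiable, nonconstant influence function, the first-order condition is necessary for the formula of Bali and Boente, away from zero scores. Finally, for smooth bounded $M$-scales and data with four moments, the estimated eigenprojections are asymptotically normal for all multiplicities. However, at a multiple eigenvalue followed by a positive one, they have no Bahadur representation if the marginal law has unbounded support.

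## 1. Introduction

Projection-pursuit principal components are successive orthogonal directions that maximize a robust scale of the projected data. They were introduced by Li and Chen [12]. In finite dimension, Croux and Ruiz-Gazen [5] found their influence function, and Cui et al. [6] proved asymptotic normality of the individual directions. Bali et al. [3] extended the method to functional data and proved its consistency.

The work closest to ours is Theorem 3.1 of Bali and Boente [2]. Let $(\lambda_j,\phi_j)$ be the eigenelements of the scatter operator of a centred elliptical law. Let $h$ be the influence function of the scale, and put $y_j=\langle x,\phi_j\rangle/\sqrt{\lambda_j}$. That theorem states that

$$\mathrm{IF}(x;\phi_k)=\sum_{j>k}\frac{\sqrt{\lambda_k}\,h'(y_k)}{\lambda_k-\lambda_j}\langle x,\phi_j\rangle\phi_j+\sum_{j<k}\frac{\sqrt{\lambda_j}\,h'(y_j)}{\lambda_k-\lambda_j}\langle x,\phi_k\rangle\phi_j, \tag{1}$$

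$$\mathrm{IF}(x;\lambda_k)=2\lambda_k h(y_k). \tag{2}$$

It requires $\lambda_1>\dots>\lambda_{k+1}$, a twice continuously differentiable contaminated scale, and two Hadamard differentiability assumptions on the projection index.

Ties are common in functional models. For a stationary periodic process, the sine and cosine of each frequency share an eigenvalue, and a model with a tie appears in Section 5 of [2]. When the components come from a scatter operator, ties are well understood, because eigenprojections are smooth functions of the operator [1,7,10,15,16]. This argument is unavailable for projection-pursuit, since the index is no longer a quadratic form after contamination. To our knowledge, its influence function at multiple eigenvalues has not been obtained.

In this paper, we remove the assumption of simple eigenvalues and both Hadamard assumptions, and we weaken the smoothness of the scale to a first-order condition. We add one continuity condition, which holds for all weakly continuous scales and without which (2) can fail even under the hypotheses of [2]. At a tie, the answer is in general not the limit of (1), because the contamination selects its own basis of the eigenspace. The proof combines a comparison argument of the kind used for perturbed optimization problems [4] with the reduction to an eigenspace familiar from degenerate perturbation theory [10].

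Section 2 fixes the notation and assumptions. Section 3 contains the main theorem and a converse for monotone scales. Section 4 verifies the assumptions for $M$-scales and for $Q_n$. Section 5 derives the limit law of smooth $M$-scale estimators at ties, and Section 6 concludes. The proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Elliptical laws and eigenframes

Let $\mathcal H$ be a real separable Hilbert space, and write $(u\otimes v)w=\langle v,w\rangle u$. Let $\Gamma$ be a compact, self-adjoint, positive semidefinite operator, and put $q(\alpha)=\langle\alpha,\Gamma\alpha\rangle$. We write $X\sim\mathcal E(\mu,\Gamma)$ if the characteristic functional of $X-\mu$ is a function of $q$. Then $\langle\alpha,X-\mu\rangle$ is distributed as $\sqrt{q(\alpha)}\,Z$, where the symmetric *marginal law* $F_0$ of $Z$ does not depend on $\alpha$ [2, Lemma 2.1]. The law of $X-\mu$ is invariant under orthogonal maps that commute with $\Gamma$. Except in Section 5, $P=\mathcal E(0,\Gamma)$.

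Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $\Gamma$, followed by zeros if the rank is finite, and let $\phi_j$ be associated orthonormal eigenvectors. Fix $N$ with $\lambda_N>\lambda_{N+1}$, and put $\Lambda=\{\lambda_1,\dots,\lambda_N\}$. This is no restriction, since every positive eigenvalue belongs to $\Lambda$ for some such $N$.

For an eigenvalue $\nu\ge0$, let $E_\nu$ be its eigenspace, $\pi_\nu$ the projection onto it, and $x_\nu=\pi_\nu x$. Sums over $\nu$ run over distinct eigenvalues. For $\lambda\in\Lambda$, put $I_\lambda=\{j:\lambda_j=\lambda\}$ and $r_\lambda=\|x_\lambda\|/\sqrt\lambda$.

An *eigenframe* is an orthonormal family $u_1,\dots,u_N$ with $\Gamma u_k=\lambda_ku_k$. It is *greedy* for a function $D$ if each $u_k$ maximizes $D$ over the unit vectors of $E_{\lambda_k}$ orthogonal to $u_1,\dots,u_{k-1}$.

### 2.2. The projection-pursuit functional

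Let $\sigma_{\rm R}$ be a scale functional with $\sigma_{\rm R}(F_0)=1$. We use only its equivariance: multiplying a variable by $a$ multiplies its scale by $|a|$. Let $P[\alpha]$ be the law of $\langle\alpha,X\rangle$, so that $\sigma^2_{\rm R}(P[\alpha])=q(\alpha)$. For fixed $x\in\mathcal H$, put

$$P_{x,\epsilon}=(1-\epsilon)P+\epsilon\delta_x,\qquad \Upsilon_\epsilon(\alpha)=\sigma_{\rm R}^2(P_{x,\epsilon}[\alpha]).$$

Maximizers of $\Upsilon_\epsilon$ need not exist or be unique. We therefore call *version* any family of orthonormal vectors $\phi_{1,\epsilon},\dots,\phi_{N,\epsilon}$ such that, as $\epsilon\downarrow0$,

$$\Upsilon_\epsilon(\phi_{k,\epsilon})\ge\sup\{\Upsilon_\epsilon(\alpha):\|\alpha\|=1,\ \alpha\perp\phi_{j,\epsilon}\text{ for }j<k\}-o(\epsilon^2).$$

Exact maximizers are a special case. The principal values and eigenprojections are

$$\lambda_{k,\epsilon}=\Upsilon_\epsilon(\phi_{k,\epsilon}),\qquad \pi_{\lambda,\epsilon}=\sum_{j\in I_\lambda}\phi_{j,\epsilon}\otimes\phi_{j,\epsilon}.$$

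Influence functions are right derivatives at $\epsilon=0$. Operators converge in Hilbert–Schmidt norm.

### 2.3. Conditions on the scale

Put $S(\epsilon,y)=\sigma_{\rm R}((1-\epsilon)F_0+\epsilon\delta_y)$, and let $h(y)=\lim_{\epsilon\downarrow0}\{S(\epsilon,y)-1\}/\epsilon$ where the limit exists. When $q(\alpha)>0$, equivariance gives

$$\Upsilon_\epsilon(\alpha)=q(\alpha)S^2(\epsilon,y(\alpha)),\qquad y(\alpha)=\langle x,\alpha\rangle/\sqrt{q(\alpha)}. \tag{3}$$

Our continuity condition is the following.

**(C)** As $\epsilon\downarrow0$, $\ \sup_y|S(\epsilon,y)-1|/(1+|y|)\to0$ and $\sigma_{\rm R}((1-\epsilon)\delta_0+\epsilon\delta_1)\to0$.

It holds for the standard deviation and for every scale that is weakly continuous at $F_0$ and $\delta_0$. It makes the suprema above finite for small $\epsilon$, so versions exist.

**Definition 1.** Suppose that $h(y)$ exists, and let $d(y)\in\mathbb R$. For $\epsilon_n\downarrow0$, $y_n\to y$ and $y_n'\to y$, put

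$$\varrho_n=S(\epsilon_n,y_n')-S(\epsilon_n,y_n)-\epsilon_nd(y)(y_n'-y_n),$$

and consider the properties

- (a) $S(\epsilon_n,y_n)=1+\epsilon_nh(y)+o(\epsilon_n)$;
- (b) $\varrho_n\le o(\epsilon_n^2+(y_n'-y_n)^2)$;
- (c) $\varrho_n=o(\epsilon_n^2)$ whenever $y_n'-y_n=O(\epsilon_n)$.

The scale is *regular at $y$, with slope $d(y)$*, if they hold for all such sequences with $y_n\equiv y$. It is *uniformly regular at $y$* if they hold for all such sequences.

**Remark 2.1.** (i) Regularity at $y$ implies (a)–(c) whenever $y_n=y+O(\epsilon_n)$. This follows by subtracting the remainders of the pairs $(y,y_n')$ and $(y,y_n)$.

(ii) Since $S(\epsilon,\cdot)$ is even, regularity at $y$ and at $-y$ are equivalent. Moreover, $h$ is even and $d$ is odd, so $d(0)=0$ if the scale is regular at $0$.

(iii) Suppose, as in [2], that $S$ is twice continuously differentiable near $(0,y)$. Since $S(0,\cdot)=1$, we have $\partial_yS(\epsilon,y')=\epsilon\{h'(y)+o(1)\}$ as $(\epsilon,y')\to(0,y)$. Hence the scale is uniformly regular at $y$, with slope $h'(y)$.

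**Remark 2.2.** Condition (C) cannot simply be omitted. Take $P$ Gaussian and $\sigma_{\rm R}=m_4/(3m_2^{3/2})$, where $m_j$ is the $j$th central moment, with value $0$ at point masses. Then $S$ is smooth near each $(0,y)$, and $(\epsilon,\alpha)\mapsto\Upsilon_\epsilon(\alpha)$ is smooth where $m_2>0$. For fixed $\epsilon$ we have $\Upsilon_\epsilon\le C_\epsilon m_2$, so $\Upsilon_\epsilon$ is also differentiable where $m_2=0$. Thus the differentiability hypotheses of [2] hold. Yet, if $x$ is a unit vector in $\ker\Gamma$, then $\Upsilon_\epsilon(x)\sim1/(9\epsilon)$, and $\lambda_{1,\epsilon}\to\infty$. The implicit function argument of [2] takes for granted that the maximizers stay near the eigenvectors.

## 3. Influence function

### 3.1. Eigenvalues of any multiplicity

**Theorem 3.1.** *Let $P=\mathcal E(0,\Gamma)$ and $x\in\mathcal H$, and assume* (C). *For each $\lambda\in\Lambda$, assume that the scale is regular at $r_\lambda$ if $\lambda$ is simple, and uniformly regular at each point of $[0,r_\lambda]$ if $\lambda$ is multiple.*

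*Then, for any version, every sequence $\epsilon\downarrow0$ has a subsequence along which $(\phi_{k,\epsilon})_{k\le N}$ converges to an eigenframe $(u_k)_{k\le N}$. Along any such subsequence, the limit is greedy for $u\mapsto h(y(u))$. Moreover, with $y_k=y(u_k)$ and*

$$v_k=\sqrt{\lambda_k}\,d(y_k)\sum_{\nu<\lambda_k}\frac{x_\nu}{\lambda_k-\nu}+\langle x,u_k\rangle\sum_{j:\lambda_j>\lambda_k}\frac{\sqrt{\lambda_j}\,d(y_j)}{\lambda_k-\lambda_j}\,u_j, \tag{4}$$

*we have, for $k\le N$ and $\lambda\in\Lambda$,*

$$\frac{\lambda_{k,\epsilon}-\lambda_k}{\epsilon}\to2\lambda_kh(y_k),\qquad \frac{(I-\pi_{\lambda_k})\phi_{k,\epsilon}}{\epsilon}\to v_k,\qquad \frac{\pi_{\lambda,\epsilon}-\pi_\lambda}{\epsilon}\to\sum_{j\in I_\lambda}(v_j\otimes u_j+u_j\otimes v_j).$$

The next result gives a condition under which these limits depend neither on the subsequence nor on the version. Put $\omega(r)=d(r)/r$ for $r>0$, and $\omega(0)=0$.

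**Corollary 3.1.** *In Theorem 3.1, suppose also that $h(y)<h(r_\lambda)$ for $0\le y<r_\lambda$ whenever $\lambda\in\Lambda$ is multiple. Then the following influence functions exist and are the same for all versions. For $\lambda\in\Lambda$,*

$$\mathrm{IF}(x;\pi_\lambda)=\sum_{\nu\ne\lambda}\frac{\omega(r_{\max(\lambda,\nu)})}{\lambda-\nu}\,(x_\nu\otimes x_\lambda+x_\lambda\otimes x_\nu), \tag{5}$$

$$\mathrm{IF}(x;\lambda_k)=\begin{cases}2\lambda h(r_\lambda),&k=\min I_\lambda,\\ 2\lambda h(0),&k\in I_\lambda,\ k>\min I_\lambda.\end{cases} \tag{6}$$

*If $\lambda_k$ is simple and signs are chosen so that $\langle\phi_{k,\epsilon},\phi_k\rangle\ge0$, then*

$$\mathrm{IF}(x;\phi_k)=\langle x,\phi_k\rangle\sum_{\nu\ne\lambda_k}\frac{\omega(r_{\max(\lambda_k,\nu)})}{\lambda_k-\nu}\,x_\nu. \tag{7}$$

When $\lambda_1,\dots,\lambda_N$ are simple, the extra condition is void, and (7) and (6) become (1) and (2) with $d$ in place of $h'$. By Remark 2.1(iii), Theorem 3.1 of [2] follows under (C), without its Hadamard assumptions.

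**Remark 3.1.** Formula (5) does not follow from (1) by continuity. Let distinct eigenvalues merge at $\lambda$, with fixed eigenvectors $u_j$. The limit of (1) then involves $\sum_{j\in I_\lambda}d(y_j)u_j$, whereas (5) involves $d(r_\lambda)x_\lambda/\|x_\lambda\|$. These agree for every basis only if $d$ is linear on $[0,r_\lambda]$, as it is for the standard deviation.

### 3.2. Necessity of the first-order condition

Call a scale *monotone* if $S(\epsilon,\cdot)$ is nondecreasing on $[0,\infty)$ for all small $\epsilon$.

**Theorem 3.2.** *Let $\dim\mathcal H\ge3$, and let $F_0$ be the marginal of an elliptical law of rank two. Let the scale be monotone and satisfy* (C). *Assume that $h$ exists on $(0,\infty)$ and is differentiable at $y>0$ and at $y_*>0$, with $h'(y_*)>0$.*

*Suppose that, for every rank-two elliptical law with marginal $F_0$ and $\lambda_1>\lambda_2$, and every $x$ with $y(\phi_1)=y_*$ and $y(\phi_2)=y$, some version satisfies* (1) *for $k=1,2$. Then the scale is regular at $y$, with slope $h'(y)$.*

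In this setting, suppose that $h$ is differentiable and nonconstant on $(0,\infty)$. The two theorems then give an equivalence. Formula (1) holds at all models with $\lambda_1>\dots>\lambda_{k+1}$, and all $x$ with $y_1,\dots,y_k\neq0$, if and only if the scale is regular with slope $h'(y)$ at every $y>0$.

## 4. The influence function for $M$-scales and $Q_n$

Let $\chi$ be even, bounded, nondecreasing on $[0,\infty)$ and nonconstant on $(0,\infty)$, with $\chi(0)=0$. Put $\kappa=\mathbb E\chi(Z)$. For $Y\sim G$, the $M$-scale is

$$\sigma_{\rm R}(G)=\inf\{s>0:\mathbb E\chi((Y-b(G))/s)\le\kappa\},$$

where $b(G)$ is either the known centre $0$ or the median of $G$. We do not assume that $\chi$ is continuous.

**Proposition 4.1.** *Let $F_0$ have a positive continuous density $f_0$ with $(1+|z|)f_0(z)$ bounded. Then* (C) *holds, and $B=-\frac{d}{ds}\mathbb E\chi(Z/s)|_{s=1}$ is positive. Let $y\in\mathbb R$, with $y\ne0$ if the median is used. If $\chi$ is differentiable at $y$, the scale is regular at $y$, with*

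$$h(y)=\{\chi(y)-\kappa\}/B,\qquad d(y)=\chi'(y)/B.$$

*If $\chi$ is continuously differentiable near $y$, the scale is uniformly regular at $y$.*

Monotone functions are differentiable almost everywhere. Hence, for simple eigenvalues, (1) and (2) hold at $P$-almost every $x$ for all these scales. This includes the MAD and Huber's $M$-scale, which the smoothness assumption of [2] excludes.

With known centre and $\chi\in C^1$, Theorem 3.1 applies to every $\Gamma$ and every $x$. So does Corollary 3.1 if $\chi$ is also strictly increasing on $[0,\infty)$.

A location-free example is the $Q_n$ functional [14] at a Gaussian law. There $S(\epsilon,y)=s/s_0$, where $s$ solves

$$(1-\epsilon)^2\{2\Phi(s/\sqrt2)-1\}+2\epsilon(1-\epsilon)\{\Phi(y+s)-\Phi(y-s)\}+\epsilon^2=1/4$$

and $s_0$ is the solution for $\epsilon=0$. Thus $S$ is smooth near each $(0,y)$, and (C) holds. Also, $h(y)$ is a positive multiple of $1/4-\Phi(y+s_0)+\Phi(y-s_0)$, which increases strictly in $|y|$. So (5)–(7) hold for every $\Gamma$ and every $x$.

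**Remark 4.1.** The extra condition in Corollary 3.1 cannot be dropped. Take the bisquare $\chi$ with tuning constant $c$ and known centre. Let $\lambda=\lambda_1=\lambda_2>\lambda_3$, and let $x\in E_\lambda$ have $r_\lambda>\sqrt2\,c$. Complete $u=x/\|x\|$ to an orthonormal basis $(u,e)$ of $E_\lambda$. For small $\epsilon$, both $(u,e)$ and $((u+e)/\sqrt2,(u-e)/\sqrt2)$ are exact successive maximizers. They give the derivatives $2\lambda h(0)$ and $2\lambda h(c)$ for the second principal value.

## 5. Asymptotic distribution at multiple eigenvalues

Influence functions are commonly used to obtain Bahadur representations and asymptotic variances. We now show that this practice fails at ties.

Let $X_1,\dots,X_n$ be independent with law $\mathcal E(\mu,\Gamma)$, and let $\hat\mu=\mu+O_p(n^{-1/2})$. With $\chi$ as in Section 4, put

$$s_n(\alpha)=\inf\Big\{s>0:n^{-1}\sum_{i=1}^n\chi(\langle\alpha,X_i-\hat\mu\rangle/s)\le\kappa\Big\}.$$

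Let $\hat\phi_1,\dots,\hat\phi_N$ be measurable orthonormal successive maximizers of $s_n^2$, up to $o_p(1/n)$. Define $\hat\lambda_k$ and $\hat\pi_\lambda$ as in Section 2.2.

Put $B=\mathbb EZ\chi'(Z)$, $h=(\chi-\kappa)/B$ and $Y_u=\langle u,X-\mu\rangle/\sqrt{q(u)}$. Let $W$ be the continuous centred Gaussian process with covariance $\mathbb Eh(Y_u)h(Y_{u'})$, indexed by the unit eigenvectors with eigenvalue in $\Lambda$.

**Theorem 5.1.** *Assume that $\Gamma$ has rank at least two and $\mathbb E\|X\|^4<\infty$. Assume that $\chi\in C^2$, $\chi'$ is bounded, $\chi''$ has bounded variation, and $B>0$.*

*(a) Almost surely, the greedy eigenframe $(U_k)$ of $W$ is unique up to signs. Jointly for $k\le N$,*

$$\sqrt n(\hat\lambda_k-\lambda_k)\xrightarrow{D}2\lambda_kW(U_k),\qquad\hat\phi_k\otimes\hat\phi_k\xrightarrow{D}U_k\otimes U_k.$$

*(b) Let $a=\mathbb E\{h'(Y_{\phi_1})^2Y_{\phi_2}^2\}$. Jointly with (a), for $\lambda\in\Lambda$,*

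$$\sqrt n(\hat\pi_\lambda-\pi_\lambda)\xrightarrow{D}\sqrt a\sum_{j\in I_\lambda}\ \sum_{i\notin I_\lambda,\ \lambda_i>0}\frac{\sqrt{\lambda_i\lambda_j}}{\lambda_j-\lambda_i}\,\xi_{ij}\,(\phi_i\otimes\phi_j+\phi_j\otimes\phi_i),$$

*where the $\xi_{ij}=\xi_{ji}$, $i<j$, are independent standard normal variables, independent of $W$.*

*(c) Let $\lambda\in\Lambda$ be multiple, let $\Gamma$ have an eigenvalue in $(0,\lambda)$, and let $F_0$ have unbounded support. Then there is no operator-valued $f$ with $\mathbb Ef(X)=0$ and $\mathbb E\|f(X)\|^2_{\rm HS}<\infty$ such that*

$$\sqrt n(\hat\pi_\lambda-\pi_\lambda)=n^{-1/2}\sum_{i=1}^nf(X_i)+o_p(1).$$

The bisquare function satisfies the conditions on $\chi$.

As an illustration, let $X$ be Gaussian, let $\chi(y)=1-e^{-y^2/2}$, and let $\lambda_1$ have multiplicity $m$. Then $a=8\cdot3^{-3/2}\approx1.54$. The covariance of the influence function (5) of $\pi_{\lambda_1}$ has the same form as that of the limit in (b), but with $a$ replaced by

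$$\mathbb Eh'(R)^2/m=3^{-(m-1)/2}a,\qquad R^2\sim\chi^2_m.$$

For $m=2$ this equals $8/9$, while the classical estimator has the factor $1$. The usual variance formula would thus wrongly suggest that the robust estimator is the more efficient one at the Gaussian model.

## 6. Conclusions

Under a continuity condition and a first-order condition on the univariate scale, we have described the effect of a point contamination for all eigenvalue multiplicities. The first-order condition is necessary in the sense of Theorem 3.2. At a tie, the contamination selects a greedy basis of the eigenspace. In a sample this basis is random, which explains why the eigenprojection can be asymptotically normal without being asymptotically linear. We have kept the assumption of ellipticity and have not treated the penalized functional of [2].

## Appendix

For $\lambda\in\Lambda$, let $\pi_\lambda^-=\sum_{\nu<\lambda}\pi_\nu$. Let $H^-_\lambda$ be its range, and let $V_\lambda=(H_\lambda^-)^\perp$, which is finite-dimensional. The restriction $T_\lambda$ of $\lambda I-\Gamma$ to $H_\lambda^-$ is bounded below by a positive constant.

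### A.1. A perturbation lemma

Let $t=t_n\downarrow0$, let $\Upsilon_n$ be real functions on the unit sphere, and put $\Delta_n=\Upsilon_n-q$. Let $u\in E_\lambda$ be a unit vector, with $\lambda\in\Lambda$. Call $(b_n,\alpha_n,z_n)$ *admissible at $u$* if $b_n$ and $\alpha_n$ are unit vectors and

$$b_n\in V_\lambda,\quad b_n\to u,\quad b_n-\pi_\lambda b_n=O(t),\quad z_n\in H_\lambda^-,\quad z_n\to0,\quad\alpha_n=b_n+z_n+o(\|z_n\|).$$

In that case $(\Gamma-\lambda I)b_n$ is $O(t)$ and orthogonal to $z_n$. Expanding $q(\alpha)-\lambda=\langle\alpha,(\Gamma-\lambda I)\alpha\rangle$ gives

$$q(b_n)=\lambda+O(t^2),\qquad q(\alpha_n)-q(b_n)=-\langle z_n,T_\lambda z_n\rangle+o(t^2+\|z_n\|^2). \tag{A.1}$$

**Lemma A.1.** *Assume that $\sup|\Delta_n|\to0$. Assume that for each such $u$ there are $D(u)\in\mathbb R$ and $g(u)\in H_\lambda^-$ such that every admissible triple, along any subsequence, satisfies*

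$$\Delta_n(b_n)=tD(u)+o(t), \tag{A.2}$$

$$e_n:=\Delta_n(\alpha_n)-\Delta_n(b_n)-2t\langle g(u),z_n\rangle\le o(t^2+\|z_n\|^2),\qquad e_n=o(t^2)\ \text{ if }z_n=O(t). \tag{A.3}$$

*Let $\phi_{1,n},\dots,\phi_{N,n}$ be orthonormal successive maximizers of $\Upsilon_n$, up to $o(t^2)$. Then every subsequence has a further subsequence along which they converge to an eigenframe $(u_k)$. Along any such subsequence, the limit is greedy for $D$. Moreover, with*

$$w_k=T_{\lambda_k}^{-1}g(u_k),\qquad v_k=w_k-\sum_{j:\lambda_j>\lambda_k}\langle w_j,u_k\rangle u_j,$$

*we have*

$$\Upsilon_n(\phi_{k,n})=\lambda_k+tD(u_k)+o(t),\qquad(I-\pi_{\lambda_k})\phi_{k,n}=tv_k+o(t),$$

$$\sum_{j\in I_\lambda}\phi_{j,n}\otimes\phi_{j,n}=\pi_\lambda+t\sum_{j\in I_\lambda}(v_j\otimes u_j+u_j\otimes v_j)+o(t).$$

**Proof.** At stage $k$, call a vector *feasible* if it is orthogonal to $\phi_{j,n}$ for all $j<k$.

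*Step 1: compactness.* Suppose that $\phi_{j,n}\to u_j\in E_{\lambda_j}$ for $j<k$. A unit vector of $E_{\lambda_k}$ orthogonal to these $u_j$ is a limit of feasible unit vectors. Hence $\liminf q(\phi_{k,n})\ge\lambda_k$.

Let $u_k$ be a weak subsequential limit of $\phi_{k,n}$. It is orthogonal to the earlier $u_j$, and $q(u_k)\ge\lambda_k$ because $\Gamma$ is compact. On the orthogonal complement of the earlier $u_j$, we have $q\le\lambda_k\|\cdot\|^2$. Therefore $\|u_k\|=1$, $u_k\in E_{\lambda_k}$, and the convergence is strong.

From now on we work along a convergent subsequence. We prove by induction that

$$\pi^-_{\lambda_k}\phi_{k,n}=tw_k+o(t). \tag{A.4}$$

Assume (A.4) for all $j<k$, and write $\lambda=\lambda_k$.

*Step 2: feasible vectors.* Let $p_{j,n}$ be the projection of $\phi_{j,n}$ onto $V_\lambda$, for $j<k$. Then $p_{j,n}\to u_j$ and $\phi_{j,n}-p_{j,n}=O(t)$. For $z\in H_\lambda^-$, let $L_nz$ be the element of the span of the $p_{j,n}$ such that $\langle L_nz,p_{j,n}\rangle=-\langle z,\phi_{j,n}\rangle$ for all $j<k$. Then $\|L_n\|=O(t)$, and $z+L_nz$ is feasible.

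Every feasible unit vector $b_n\in V_\lambda$ satisfies $b_n-\pi_\lambda b_n=O(t)$. Indeed, let $V^+$ be the sum of the eigenspaces with eigenvalue above $\lambda$, so that $b_n-\pi_\lambda b_n\in V^+$. If $\lambda_j>\lambda$, then (A.4) gives

$$\langle b_n-\pi_\lambda b_n,\phi_{j,n}\rangle=-\langle\pi_\lambda b_n,\phi_{j,n}\rangle=O(t).$$

These $\phi_{j,n}$ converge to an orthonormal basis of $V^+$, which proves the claim.

*Step 3: comparison.* The vector $\phi_{k,n}-(I+L_n)\pi_\lambda^-\phi_{k,n}$ is feasible, lies in $V_\lambda$ and tends to $u_k$. Write it as $c_nb_n$, with $\|b_n\|=1$ and $c_n\to1$. Let $\alpha_n(z)$ be the normalization of $b_n+z+L_nz$. This vector is feasible, and

$$\phi_{k,n}=\alpha_n(\hat z_n),\qquad\hat z_n=\pi_\lambda^-\phi_{k,n}/c_n\to0.$$

For any $z_n\to0$ in $H_\lambda^-$, the triple $(b_n,\alpha_n(z_n),z_n)$ is admissible at $u_k$. By (A.1),

$$\Upsilon_n(\alpha_n(z_n))-\Upsilon_n(b_n)=2t\langle g(u_k),z_n\rangle-\langle z_n,T_\lambda z_n\rangle+e_n+o(t^2+\|z_n\|^2). \tag{A.5}$$

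Compare $\hat z_n$ with $z_n=0$. Near-optimality, the bound on $e_n$ and the coercivity of $T_\lambda$ give $\hat z_n=O(t)$. Now compare $\hat z_n$ with $z_n=tw_k$. Both remainders are $o(t^2)$, so

$$\langle\hat z_n-tw_k,T_\lambda(\hat z_n-tw_k)\rangle\le o(t^2).$$

This proves (A.4). Also, (A.1), (A.2) and (A.5) give $\Upsilon_n(\phi_{k,n})=\lambda+tD(u_k)+o(t)$.

Let $u\in E_\lambda$ be a unit vector orthogonal to $u_1,\dots,u_{k-1}$. Subtract from $u$ its projection onto the span of the $p_{j,n}$, and normalize. This gives feasible unit vectors $b_n'\in V_\lambda$ with $b_n'\to u$. By Step 2, (A.1) and (A.2), $\Upsilon_n(b_n')=\lambda+tD(u)+o(t)$. Hence $D(u)\le D(u_k)$.

*Step 4: the remaining components.* Let $a_n$ be the projection of $\phi_{k,n}$ onto $V^+$. For $\lambda_j>\lambda$, orthogonality and (A.4) give

$$\langle a_n,\phi_{j,n}\rangle=-\langle\phi_{k,n}-a_n,\pi_{\lambda_j}^-\phi_{j,n}\rangle=-t\langle u_k,w_j\rangle+o(t).$$

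Together with (A.4), this yields $(I-\pi_\lambda)\phi_{k,n}=tv_k+o(t)$.

Finally, the vectors $\pi_\lambda\phi_{j,n}$, $j\in I_\lambda$, have Gram matrix $I+O(t^2)$. Therefore $\sum_{j\in I_\lambda}\pi_\lambda\phi_{j,n}\otimes\pi_\lambda\phi_{j,n}=\pi_\lambda+O(t^2)$, and the last expansion follows. □

### A.2. Proofs of Theorem 3.1 and Corollary 3.1

Apply Lemma A.1 with $t=\epsilon_n$ and $\Upsilon_n=\Upsilon_{\epsilon_n}$. By (C), by (3), and by equivariance when $q(\alpha)=0$, we have

$$|\Upsilon_n^{1/2}(\alpha)-q^{1/2}(\alpha)|\le o(1)\{q^{1/2}(\alpha)+|\langle x,\alpha\rangle|\}$$

uniformly in $\alpha$. So $\sup|\Delta_n|\to0$.

Take a triple admissible at $u\in E_\lambda$, and put $y=y(u)$, $y_n=y(b_n)$ and $y_n'=y(\alpha_n)$. If $\lambda$ is simple, then $|y|=r_\lambda$ and $y_n=y+O(t)$. Otherwise $|y|\le r_\lambda$. By Remark 2.1, properties (a)–(c) of Definition 1 hold in both cases. Property (a) gives (A.2) with $D(u)=2\lambda h(y)$.

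By (A.1), $y_n'-y_n=\langle x,z_n\rangle/\sqrt\lambda+o(t+\|z_n\|)$. Write $S_n=S(t,y_n)$ and $S_n'=S(t,y_n')$, both of which tend to $1$. Then

$$\begin{aligned}\Delta_n(\alpha_n)-\Delta_n(b_n)&=\{q(\alpha_n)-q(b_n)\}(S_n'^2-1)+q(b_n)(S_n'+S_n)(S_n'-S_n)\\&=2t\sqrt\lambda\,d(y)\langle x,z_n\rangle+\{2\lambda+o(1)\}\varrho_n+o(t^2+\|z_n\|^2).\end{aligned}$$

Properties (b) and (c) now give (A.3) with $g(u)=\sqrt\lambda\,d(y)\pi_\lambda^-x$. For this $g$, the vector $v_k$ of Lemma A.1 is (4). This proves the theorem.

For the corollary, note that $|y(u)|\le r_\lambda$ on the unit sphere of $E_\lambda$. If $x_\lambda\ne0$, equality holds only at $u=\pm x_\lambda/\|x_\lambda\|$. So the first greedy vector in $E_\lambda$ is $\pm x_\lambda/\|x_\lambda\|$, and the others have $y_j=0$ and $d(y_j)=0$. If $x_\lambda=0$, all these $y_j$ vanish. Substitution in Theorem 3.1 gives (5) and (6) along every convergent subsequence, and hence as $\epsilon\downarrow0$.

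If $\lambda_k$ is simple, then $\pi_{\lambda_k}\phi_{k,\epsilon}=\{1+O(\epsilon^2)\}\phi_k$, which gives (7). □

### A.3. Proof of Theorem 3.2

Put $d=h'(y)$, which is nonnegative by monotonicity. Take $\lambda_1>\lambda_2=1$, a unit vector $\phi_3\in\ker\Gamma$, a number $c>0$, and

$$x=\sqrt{\lambda_1}\,y_*\phi_1+y\phi_2+\sqrt c\,\phi_3.$$

By (1), $\phi_{1,\epsilon}=\phi_1+O(\epsilon)$ and

$$\phi_{2,\epsilon}=\phi_2+\epsilon\Big\{d\sqrt c\,\phi_3-\frac{\sqrt{\lambda_1}\,h'(y_*)y}{\lambda_1-1}\phi_1\Big\}+o(\epsilon).$$

Hence $y(\phi_{2,\epsilon})=y+\epsilon\tau_\epsilon$, where

$$\tau_\epsilon\to\tau=cd+\tau_0,\qquad\tau_0=-\frac{\lambda_1y_*h'(y_*)y}{\lambda_1-1}.$$

As $\lambda_1$ varies, $\tau_0$ takes every sufficiently negative value.

Let $\alpha_\epsilon(s)$ be the normalization of $\phi_{2,\epsilon}+s(\phi_3-\langle\phi_3,\phi_{1,\epsilon}\rangle\phi_{1,\epsilon})$. It is orthogonal to $\phi_{1,\epsilon}$. As $(\epsilon,s)\to0$,

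$$q(\alpha_\epsilon(s))-q(\phi_{2,\epsilon})=-2\epsilon d\sqrt c\,s-s^2+o(\epsilon^2+s^2),\qquad y(\alpha_\epsilon(s))=y(\phi_{2,\epsilon})+\{\sqrt c+o(1)\}s.$$

Fix $\epsilon_n\downarrow0$ and real numbers $\beta_n$ with $\epsilon_n\beta_n\to0$. By the intermediate value theorem, $y(\alpha_{\epsilon_n}(s))=y+\epsilon_n\beta_n$ for some $s=\epsilon_n(\beta_n-\tau_{\epsilon_n})\{1+o(1)\}/\sqrt c$.

Put $f_n(\beta)=S(\epsilon_n,y+\epsilon_n\beta)/\epsilon_n^2$. Compare $\alpha_{\epsilon_n}(s)$ with $\phi_{2,\epsilon_n}$ using (3), and take square roots. All the factors tend to $1$, so

$$f_n(\beta_n)-f_n(\tau_{\epsilon_n})\le d(\beta_n-\tau)+\frac{(\beta_n-\tau)^2}{2c}+o(1+\beta_n^2).$$

Let $\gamma_n\to\gamma>\tau$. By monotonicity, $f_n(\gamma_n)\ge f_n(\tau_{\epsilon_n})$ for large $n$. Therefore

$$\limsup_n\frac{f_n(\beta_n)-f_n(\gamma_n)-d(\beta_n-\gamma)}{1+\beta_n^2}\le d(\gamma-\tau)+\frac{1+\tau^2}{c}. \tag{A.6}$$

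The left side does not depend on the model or on $x$. If $d>0$, every $\tau$ is attained with arbitrarily large $c$, and we let $c\to\infty$ and then $\tau\uparrow\gamma$. If $d=0$, we fix $\tau=\tau_0<\gamma$ and let $c\to\infty$. In both cases the left side of (A.6) is at most $0$, for every convergent sequence $\gamma_n$.

The choice $\gamma_n=0$ gives property (b). The choice $\beta_n=0$, applied along subsequences, gives the lower bound needed for (c). Property (a) is the existence of $h(y)$. □

### A.4. Proof of Proposition 4.1

There is a finite measure $\vartheta$ on $[0,\infty)$, charging $(0,\infty)$, such that $\chi(z)=\int1\{|z|>u\}\,d\vartheta(u)$ for almost every $z$. Thus

$$G(b,s):=\mathbb E\chi((Z-b)/s)=\int\{F_0(-b-su)+F_0(b-su)\}\,d\vartheta(u).$$

By dominated convergence, $G$ is $C^1$ for $s>0$. It satisfies $\partial_sG<0$ and $\partial_bG(0,1)=0$, and $B=2\int uf_0(u)\,d\vartheta(u)>0$.

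The centre $b$ of $(1-\epsilon)F_0+\epsilon\delta_{y'}$ is $O(\epsilon)$ uniformly in $y'$. For $y'$ near the point $y$ of the statement and small $\epsilon$, it does not depend on $y'$.

Since $\chi$ is bounded, $s=S(\epsilon,y')$ is $1+O(\epsilon)$ uniformly in $y'$. It satisfies

$$(1-\epsilon)G(b,s)+\epsilon\tilde\chi=\kappa, \tag{A.7}$$

where $\tilde\chi$ lies between the one-sided limits of $\chi$ at $(y'-b)/s$. The scale of $(1-\epsilon)\delta_0+\epsilon\delta_1$ vanishes for small $\epsilon$, so (C) holds. Expanding (A.7) gives $s=1+\epsilon(\tilde\chi-\kappa)/B+o(\epsilon)$. This proves property (a) when $\chi$ is continuous at $y$.

Now let $s_n$ and $s_n'$ be the scales for $y_n$ and $y_n'$, and let $\tilde\chi_n$ and $\tilde\chi_n'$ be the corresponding values in (A.7). Then $s_n'-s_n=o(\epsilon_n)$. So the two arguments of $\chi$ differ by $y_n'-y_n+o(\epsilon_n+|y_n'-y_n|)$, and

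$$\tilde\chi_n'-\tilde\chi_n=\chi'(y)(y_n'-y_n)+o(\epsilon_n+|y_n'-y_n|).$$

This holds if $\chi$ is differentiable at $y$ and $y_n\equiv y$. It also holds for all $y_n\to y$ if $\chi$ is $C^1$ near $y$.

Subtracting the two equations (A.7) gives $\{B+o(1)\}(s_n'-s_n)=\epsilon_n(\tilde\chi_n'-\tilde\chi_n)$. Hence $\varrho_n=o(\epsilon_n^2+\epsilon_n|y_n'-y_n|)$, which implies (b) and (c). □

### A.5. Uniqueness of the greedy frame

The next lemma extends to successive maxima the convexity argument of Kim and Pollard [11, Lemma 2.6].

**Lemma A.2.** *Under the assumptions of Theorem 5.1, the greedy eigenframe of $W$ is almost surely unique up to signs.*

**Proof.** It suffices to treat one eigenspace, identified with $\mathbb R^m$, $m\ge2$. Take $\mu=0$, and let $z=\pi_\lambda X/\sqrt\lambda$, which is spherically distributed.

*Step 1: smoothness.* Let $\theta$ range over a ball. The classes $\{h(\langle\theta,z\rangle)\}$ and $\{h'(\langle\theta,z\rangle)z_i\}$ are Lipschitz in $\theta$, with square-integrable constants. The function $h''$ is a difference of bounded continuous monotone functions. So $\{h''(\langle\theta,z\rangle)z_iz_j\}$ consists of differences of members of two VC-subgraph classes with square-integrable envelopes.

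All these classes are Donsker [17, Sections 2.5–2.7 and 2.10], and they are $L^2$-continuous in $\theta$. The empirical process of $h(\langle\theta,z\rangle)$ is therefore tight in $C^2$. Hence $W$ has even $C^2$ paths.

*Step 2: a quadratic component.* With $du$ the uniform law on the sphere, put $A=\int W(u)(u\otimes u-I/m)\,du$. This is a traceless symmetric Gaussian matrix. It has the covariance of the centred matrix

$$F(z)=\int h(\langle u,z\rangle)(u\otimes u-I/m)\,du.$$

Now $\langle z,F(z)z\rangle$ is the covariance, under $du$, of $h(\langle u,z\rangle)$ and $\langle u,z\rangle^2$. It is positive unless $h$ is constant on $[0,\|z\|]$. Since $B>0$, it follows that $A$ is not identically zero.

The orthogonal group acts irreducibly on traceless symmetric matrices, and it preserves the law of $W$. So $A$ has a nondegenerate isotropic law. Equivariance also forces $\mathbb E\{W(u)A\}$ to be a constant multiple of $u\otimes u-I/m$, and the constant is nonzero because $\mathbb E\|A\|^2>0$. Gaussian regression gives

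$$W(u)=c\langle u,Au\rangle+D(u),$$

where $c\ne0$ and $D$ is an even $C^2$ process independent of $A$.

Adding a multiple of $I$ to $A$ does not change the greedy frames. It therefore suffices to show that, for fixed $D$ and Lebesgue-almost every symmetric matrix $A$, the greedy frame of $D(u)+\langle u,Au\rangle$ is unique up to signs.

*Step 3: a null set.* Suppose that two greedy frames first differ, beyond signs, at index $k$. Let $\mathcal U=(u_1,\dots,u_{k-1})$ be their common part. For $j<k$ and $e\perp u_1,\dots,u_j$, stationarity gives

$$2\langle e,Au_j\rangle=-\langle e,\nabla D(u_j)\rangle.$$

Thus $A$ is a $C^1$ function of three objects: $\mathcal U$, the numbers $\langle u_j,Au_j\rangle$ for $j<k$, and the compression $A'$ of $A$ to $\mathcal U^\perp$. These triples form a manifold of dimension $m(m+1)/2$.

For fixed $\mathcal U$, the maximum of $D(u)+\langle u,A'u\rangle$ over unit vectors in $\mathcal U^\perp$ is convex in $A'$. Each maximizer $u$ provides the subgradient $u\otimes u$. So the maximizer is unique up to sign for almost every $A'$. By Fubini's theorem, the triples for which uniqueness fails form a null set. Its image under a $C^1$ map into a space of the same dimension is null. □

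### A.6. Proof of Theorem 5.1

Take $\mu=0$ and $t=n^{-1/2}$. Put $\psi(s)=\mathbb Eh(sZ)$, which is $C^1$ and nondecreasing on $[0,\infty)$, with $\psi(1)=0$ and $\psi'(1)=1$. Define

$$M_n(\theta)=n^{-1}\sum_{i=1}^nh(\langle\theta,X_i-\hat\mu\rangle),\qquad R_n(\theta)=M_n(\theta)-\psi(\sqrt{q(\theta)}).$$

Let $K$ be the compact set of points $u/\sqrt\lambda$, where $u\in E_\lambda$ is a unit vector and $\lambda\in\Lambda$.

*Step 1: empirical processes.* We use Theorem 3.2 of Ranga Rao [13]. It states that weak convergence of measures implies uniform convergence of integrals over a pointwise equicontinuous class, provided the integrals of a continuous envelope converge to its finite limiting integral.

Apply it to the functions $h^{(j)}(\langle\theta,x\rangle)\langle\beta,x\rangle^l$, with $j,l\le2$ and $\theta,\beta$ bounded. The measures are the empirical laws of $X_i-\gamma_n\hat\mu$, for arbitrary $\gamma_n\in[0,1]$, along subsequences on which $\hat\mu\to0$ almost surely. We obtain, in probability,

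$$R_n,\ \nabla R_n,\ \nabla^2R_n\to0\quad\text{uniformly on bounded sets.} \tag{A.8}$$

By symmetry, $\mathbb Eh'(\langle\theta,X\rangle)=0$ and $\mathbb E\{h''(\langle\theta,X\rangle)X\}=0$. The same uniform convergence and the mean value theorem therefore show that replacing $\hat\mu$ by $0$ changes $R_n$ and $\nabla R_n$ by $o_p(t)$, uniformly on $K$.

Let $\mathcal B\supset K$ be a ball of $V_{\lambda_N}$, and let $p>\max(2,N)$. The maps $\theta\mapsto h(\langle\theta,X\rangle)$ and $\theta\mapsto h'(\langle\theta,X\rangle)X$ have norms at most $C(1+\|X\|^2)$ in the real and $\mathcal H$-valued Sobolev spaces $W^{1,p}(\mathcal B)$. These spaces have type 2, so square-integrable random elements in them satisfy the central limit theorem [8]. They also embed continuously in the corresponding spaces of continuous functions. Hence, as processes on $K$,

$$t^{-1}(R_n,\nabla R_n)(u/\sqrt\lambda)\xrightarrow{D}(W(u),W_1(u))=(\mathbb G[h(Y_u)],\mathbb G[h'(Y_u)X]), \tag{A.9}$$

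where $\mathbb G$ is the $P$-Brownian bridge.

By the Skorokhod representation and transfer theorems [9, Theorems 4.30 and 6.10], we may assume that (A.8) and (A.9) hold almost surely and that the optimization errors are almost surely $o(t^2)$. We now verify the assumptions of Lemma A.1 pathwise, for $\Upsilon_n=s_n^2$.

*Step 2: uniform convergence.* Fix a small $\eta>0$. The value of $\psi$ at $\sqrt{q(\alpha)}/(\sqrt{q(\alpha)}+\eta)$ is negative and bounded away from zero, uniformly in unit $\alpha$. Its value at $\sqrt{q(\alpha)}/(\sqrt{q(\alpha)}-\eta)$ is positive and bounded away from zero, uniformly over $\sqrt{q(\alpha)}>2\eta$. Since $M_n(\alpha/s)$ is nonincreasing in $s$, (A.8) gives $\sup|s_n-\sqrt q|\le2\eta$ eventually. Thus $\sup|\Delta_n|\to0$.

*Step 3: local expansion.* For $\alpha$ near a unit vector of $E_\lambda$ and large $n$, we have $M_n(\alpha/s_n(\alpha))=0$. Therefore

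$$\Delta_n(\alpha)=q(\alpha)J\big(R_n(\alpha/s_n(\alpha))\big),\qquad J(r)=\{\psi^{-1}(-r)\}^{-2}-1. \tag{A.10}$$

Here $J$ is $C^1$ near $0$, with $J(0)=0$ and $J'(0)=2$.

Take a triple admissible at $u$. Put $\theta_n=b_n/s_n(b_n)$ and $\eta_n=\alpha_n/s_n(\alpha_n)-\theta_n$, so that $\eta_n\to0$. Let $\theta_n^0\in K$ be the positive multiple of $\pi_\lambda b_n$ in $K$. By (A.10), and by (A.8) and (A.9),

$$\|\theta_n-\theta_n^0\|=O(t+|R_n(\theta_n)|),\qquad|R_n(\theta_n)|\le O(t)+o(\|\theta_n-\theta_n^0\|).$$

So $\theta_n-\theta_n^0=O(t)$. It follows that $R_n(\theta_n)=tW(u)+o(t)$ and $\nabla R_n(\theta_n)=tW_1(u)+o(t)$. The first relation gives (A.2) with $D(u)=2\lambda W(u)$.

Taylor's formula, (A.1), (A.8) and (A.10) give

$$\Delta_n(\alpha_n)-\Delta_n(b_n)=2\lambda t\langle W_1(u),\eta_n\rangle+o(t^2+\|z_n\|^2+\|\eta_n\|^2).$$

In particular, $s_n(\alpha_n)-s_n(b_n)=o(t+\|z_n\|+\|\eta_n\|)$, and therefore $\eta_n=z_n/\sqrt\lambda+o(t+\|z_n\|)$. This proves (A.3) with $g(u)=\sqrt\lambda\,\pi_\lambda^-W_1(u)$.

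*Step 4: parts (a) and (b).* Lemmas A.1 and A.2 prove (a), since the limits do not depend on the signs of the $U_k$. They also give

$$\sqrt n(\hat\pi_\lambda-\pi_\lambda)\to(\Omega-\Omega^*)\pi_\lambda-\pi_\lambda(\Omega-\Omega^*), \tag{A.11}$$

where

$$\Omega=\sum_{k\le N}w_k\otimes U_k,\qquad w_k=\sqrt{\lambda_k}\,T_{\lambda_k}^{-1}\pi_{\lambda_k}^-W_1(U_k).$$

The reflection $x\mapsto x-2\pi_\lambda x$ preserves $P$. For $u\in E_\lambda$, it changes the sign of $h'(Y_u)\pi_\lambda^-X$, and it leaves $h(Y_{u'})$ unchanged for every eigenvector $u'$. So the Gaussian family $\{\pi_\lambda^-W_1(u):u\in E_\lambda,\ \lambda\in\Lambda\}$ is independent of $W$.

Fix an eigenframe $(u_k)$. For $j<k$, reflection in $u_j$ shows that $\pi^-_{\lambda_j}W_1(u_j)$ and $\pi^-_{\lambda_k}W_1(u_k)$ are uncorrelated. By ellipticity, the latter has covariance operator $a\Gamma\pi^-_{\lambda_k}$.

Thus, given $W$, the $w_k$ are independent centred Gaussian vectors whose laws depend only on $\lambda_k$. The conditional law of $\Omega$ is then unchanged if each $U_k$ is replaced by $\phi_k$. Writing (A.11) in the basis $(\phi_j)$ gives (b).

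*Step 5: part (c).* Let $\phi$ be a unit eigenvector with eigenvalue $\nu\in(0,\lambda)$. Put $z=\pi_\lambda X/\sqrt\lambda$ and $z'=Y_\phi$. For an orthonormal basis $u=(u_j)$ of $E_\lambda$ and $e\in E_\lambda$, define

$$\Psi_u(z)=\sum_jh'(\langle u_j,z\rangle)u_j,\qquad f_{u,e}=\langle e,\Psi_u(z)\rangle z'.$$

By (A.11), $\sqrt n\langle\phi,(\hat\pi_\lambda-\pi_\lambda)e\rangle$ converges to $\sqrt{\lambda\nu}\,(\lambda-\nu)^{-1}\mathbb G[f_{u,e}]$, evaluated at $u=U=(U_j)_{j\in I_\lambda}$.

Suppose that the representation in (c) holds, and put $f_e=(\lambda-\nu)\langle\phi,f(X)e\rangle/\sqrt{\lambda\nu}$. Split $f_e$ into its odd and even parts $f_e^-$ and $f_e^+$ under $x\mapsto x-2\pi_\lambda x$. Include their normalized averages, and the remainder of the representation, in the coupling of Step 1. In the limit,

$$\mathbb G[f_{U,e}]-\mathbb G[f_e^-]=\mathbb G[f_e^+]\quad\text{almost surely.}$$

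Each $f_{u,e}$ is odd under this reflection. So, given $W$ and $\mathbb G[f_e^+]$, the left side is Gaussian with variance $\|f_{U,e}-f_e^-\|^2_{L^2(P)}$, while the right side is constant. Hence $f_{U,e}=f_e^-$ in $L^2(P)$, almost surely.

Up to signs, the law of $U$ is invariant under the orthogonal group of $E_\lambda$, so it has full support. The map $u\mapsto f_{u,e}$ is $L^2$-continuous and does not depend on signs. It is therefore constant.

Since $(z,z')$ is spherical, the event $\{z'=0,\ z\ne0\}$ is null. Letting $e$ run over a basis, we find that $\Psi_u(z)$ does not depend on $u$, for every $z$ in the support. Take such a $z$ with $r=\|z\|>0$, and compare an arbitrary basis with one containing $z/r$. This gives

$$h'(\langle u_1,z\rangle)=h'(r)\langle u_1,z\rangle/r\quad\text{for every unit vector }u_1\in E_\lambda.$$

As $\dim E_\lambda\ge2$, the function $h'$ is linear on $[-r,r]$. The support is unbounded, so $h'$ is linear on $\mathbb R$. Being bounded, it vanishes, which contradicts $B>0$. □
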